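\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

\title{Closed-form Hawkes cumulants under inhibition:\\ a sharp criterion for their validity at large baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed-form cumulants of linear Hawkes processes are commonly evaluated at negative synaptic weights. We determine when they describe the corresponding rectified process. We consider finite networks with decaying exponential-polynomial kernels, empty initial history and baseline intensities $N\nu$, with $N$ large. The linear mean equation is assumed to be stable, with positive intensities bounded away from zero. We prove that the cumulants of all orders $n$ agree with the signed formulas up to $n!\,C^ne^{-cN}$ per unit time, uniformly in the time horizon, if and only if the deterministic threshold-linear rate equation is globally exponentially stable. The weights need not be small. If the rate equation has a second exponentially stable equilibrium, then over suitable long windows the error per unit time is exponentially large at a bounded order. In the globally stable case, the signed Gram-Charlier series, truncated at a small multiple of $N$, gives the law of a membrane potential with exponentially small error in total variation, uniformly over times bounded away from zero.
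\end{abstract}

\noindent{\bf Key words:} Multivariate Hawkes processes; inhibition; cumulants; threshold-linear networks; zero-free regions; Gram-Charlier expansions; membrane potentials.

\section{Introduction}

Linear Hawkes processes \cite{hawkes} are among the few models of spiking networks whose statistics can be computed from the connectivity. Their cluster representation \cite{oakes} expresses cumulants as sums over trees \cite{jovanovic} or through recursions over set partitions \cite{privault}, and it yields bounds at all orders \cite{tang}. Privault and Thieullen \cite{pt} obtained the multivariate recursion, and used it to approximate the densities of membrane potentials by Gram-Charlier expansions.

\medskip

The cluster representation requires non-negative weights. With inhibition the intensity has to be replaced by its positive part, and the moment equations no longer close. The usual practice is to keep the linear formulas and insert negative weights, see e.g. \cite{pernice}, \cite{bacry}, and \cite{grytskyy}, \cite{ocker} for approximate corrections. It is pointed out in \cite{pt} that this step is unproved, although it agrees with simulations when the network has no long periods of inactivity.

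\medskip

Rigorous results on nonlinear Hawkes processes include stability conditions \cite{bremaud}, renewal limit theorems \cite{costa}, \cite{cattiaux}, moderate deviations \cite{wang} and multivariate functional central limit theorems \cite{fclt}. In general these results do not give the limiting constants in closed form. In the scaling used below, Gao and Zhu \cite{gao} treated univariate processes on a fixed time interval. They obtained Gaussian fluctuations for smooth link functions, and large deviations for link functions bounded away from zero. The long-time behavior of rectified networks can be very complicated, since the existence of a stationary regime is undecidable \cite{baeumer}.

\medskip

In this paper we fix the weights, multiply the baseline by a large number $N$, and assume that the linear theory is stable and predicts positive rates. For exponential-polynomial kernels, Theorem~\ref{t1} shows that the signed formulas hold at all orders and over all horizons, with exponentially small error, exactly when the deterministic rate equation is globally exponentially stable. Otherwise the true cumulants do not even satisfy the growth bounds of the signed ones. Theorem~\ref{t2} shows that a second stable equilibrium causes an exponentially large error at a bounded order. In the globally stable case, Theorem~\ref{t3} justifies the density expansions of \cite{pt} and extends them up to orders proportional to $N$.

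\medskip

On a fixed time interval rectification is exponentially unlikely, and the comparison is easy. The difficulty is uniformity in both the horizon and the order. This requires control of the Laplace functional in a complex neighborhood of zero whose size depends neither on $N$ nor on the horizon. Taking absolute values loses a factor exponential in $N$ per unit time, whereas the network relaxes at a rate of order one. We therefore separate frequencies. Low frequencies are propagated by the Riccati equation of affine point processes \cite{errais}, used here with signed coefficients, and their errors are contracted by the Schwarz lemma. High frequencies are damped by a positive fraction of the spikes, whose times can be made conditionally independent. The latter step is in the spirit of the splitting methods of \cite{mcdonald}, \cite{nummelin}. The passage from a zero-free region to cumulant bounds is classical, see e.g. \cite{bryc}.

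\medskip

The paper is organized as follows. Section~\ref{s2} states the cumulant results, Section~\ref{s3} gives examples, and Section~\ref{s4} deals with densities. The proofs are in the appendices.

\section{Cumulants of Hawkes processes with inhibition}\label{s2}

Let $H=(H_1,\ldots,H_m)$ be the point process with empty initial history and intensities $X_i(t)^+$, where
\begin{equation}\label{model}
X_i(t):=N\nu_i+\sum_{j=1}^m\int_{(0,t)}\gamma_{ij}(t-s)\,dH_j(s).
\end{equation}
Equivalently, $H$ counts the spikes of $m$ populations of $N$ neurons each, with baselines $\nu_i$ and kernels $\gamma_{ij}/N$. We assume that
\[
\gamma(t)=We^{tA}B,\qquad A\in\R^{d\times d},\quad B\in\R^{d\times m},\quad W\in\R^{m\times d}.
\]
Here $A$ is Hurwitz, i.e. its eigenvalues have negative real parts, and $(A,B)$ is controllable, i.e. the columns of $B,AB,\ldots,A^{d-1}B$ span $\R^d$. Any nonzero matrix of decaying exponential polynomials has such a representation. The intensities grow at most linearly in the number of spikes, so there is no explosion and $H(t)$ has moments of all orders. The process
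\[
Y(t):=\int_{(0,t]}e^{(t-s)A}B\,dH(s)
\]
is Markov, and $X(t)=N\nu+WY(t-)$.

Products, exponentials and positive parts of vectors are taken componentwise, $|\cdot|$ is the Euclidean norm, and the dot product is bilinear. A \emph{test function} is a bounded Borel function $f:\R_+\to\C^m$ with compact support. We set
\[
\langle H,f\rangle:=\int_0^\infty f(t)\cdot dH(t),\qquad \|f\|_*:=\sum_{k\ge0}\ \sup_{[k,k+1]}|f|,
\]
and we let $\kappa_N^{(n)}(f_1,\ldots,f_n)$ be the joint cumulant of $\langle H,f_1\rangle,\ldots,\langle H,f_n\rangle$. When all arguments equal $f$ we write $\kappa_N^{(n)}(f)$. For a spike count over a window of length $T\ge1$, the norm $\|f\|_*$ is of order $T$. For an exponentially filtered spike train observed at time $t$, it is bounded uniformly in $t$.

\subsubsection*{Signed cumulants}

Let $(\Gamma f)(s):=\int_s^\infty\gamma(t-s)^\top f(t)\,dt$. This is a Volterra operator, so $I-\Gamma$ is invertible on test functions. With the index convention of \eqref{model}, the formulas of \cite[Proposition 2.1 and Corollary 2.2]{pt} read $\psi^{(1)}(f):=(I-\Gamma)^{-1}f$ and
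\begin{align}
\psi^{(n)}(f_1,\ldots,f_n)&:=\sum_{|\pi|\ge2}(I-\Gamma)^{-1}\Gamma\prod_{P\in\pi}\psi^{(|P|)}((f_l)_{l\in P}),\qquad n\ge2,\label{rec1}\\
\bar\kappa^{(n)}(f_1,\ldots,f_n)&:=\sum_{\pi}\int_0^\infty\nu\cdot\prod_{P\in\pi}\psi^{(|P|)}((f_l)_{l\in P})\,ds,\qquad n\ge1,\label{rec2}
\end{align}
where $\pi$ runs over the partitions of $\{1,\ldots,n\}$. We take these as definitions for weights of any sign, and call $N\bar\kappa^{(n)}$ the \emph{signed cumulants}. Their generating functional is
\begin{equation}\label{phi}
\Phi(f):=\int_0^\infty\nu\cdot(e^{\psi}-1)\,ds,\qquad\text{where}\quad\psi=f+\Gamma(e^\psi-1).
\end{equation}
The mean intensity predicted by the linear theory is $N\bar\lambda(t)$, where
\[
\bar\lambda=\nu+W\bar y,\qquad \dot{\bar y}=A\bar y+B\bar\lambda,\qquad\bar y(0)=0.
\]
We assume throughout that this prediction is stable and positive:
\begin{equation}\tag{H}
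J:=A+BW\ \text{ is Hurwitz},\qquad\lambda_0:=\inf_{t\ge0}\min_i\bar\lambda_i(t)>0.
\end{equation}
In particular $\nu_i\ge\lambda_0$, and $\bar y(t)\to y_*:=-J^{-1}B\nu$. Under (H), $\Phi(f)$ is defined whenever $\|f\|_\infty$ is small, whatever the length of the support of $f$, see Lemma~\ref{lric}.

The \emph{rate equation} is the threshold-linear system
\begin{equation}\label{rate}
\dot y=Ay+B(\nu+Wy)^+,\qquad y\in\R^d,
\end{equation}
whose flow is denoted by $S_t$. Under (H), $y_*$ is a locally exponentially stable equilibrium of \eqref{rate}.

Positive constants $C,c$ may change from line to line. These constants, and the meaning of ``$N$ large'', may depend on $(A,B,W,\nu)$, but not on the test functions or on the order $n$.

\begin{theorem}\label{t1}
Under {\rm(H)}, the following statements are equivalent.
\begin{enumerate}
\item[a)] The rate equation is globally exponentially stable, i.e. $|S_ty-y_*|\le Ce^{-ct}|y-y_*|$ for all $y\in\R^d$ and $t\ge0$.
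\item[b)] There are $\delta,c>0$ such that, for $N$ large and all test functions with $\|f\|_\infty\le\delta$,
\[
\E\big[e^{\langle H,f\rangle}\big]=\exp\big(N\Phi(f)+\mathcal R_N(f)\big),\qquad|\mathcal R_N(f)|\le e^{-cN}\|f\|_*,
\]
where $\mathcal R_N$ is holomorphic on finite-dimensional sections of $\{\|f\|_\infty<\delta\}$.
\item[c)] There are $C,c>0$ such that, for $N$ large, all $n\ge1$ and all test functions with $\|f_l\|_\infty\le1$,
\[
\big|\kappa_N^{(n)}(f_1,\ldots,f_n)-N\bar\kappa^{(n)}(f_1,\ldots,f_n)\big|\le n!\,C^ne^{-cN}\max_l\|f_l\|_*.
\]
\item[d)] There is $C>0$ such that, for $N$ large, all $n\ge2$ and all real test functions with $\|f\|_\infty\le1$,
\[
|\kappa_N^{(n)}(f)|\le n!\,C^nN\|f\|_*.
\]
\end{enumerate}
\end{theorem}
\noindent{\em Proof.} See Appendices~\ref{aC} and \ref{aD}.

\medskip

Statement d) is a condition of Statulevi\v cius type \cite{saulis}, and it does not mention the signed formulas. Thus, if the true cumulants obey these growth bounds, they automatically equal the signed cumulants up to the error in c). The next result shows that failure need not be confined to very high orders.

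\begin{theorem}\label{t2}
Assume {\rm(H)}, and suppose that \eqref{rate} has a locally exponentially stable equilibrium $y^\dagger\ne y_*$. Then there are an index $i$, an integer $n$, a constant $c>0$ and times $T_N\to\infty$ such that, for $N$ large,
\[
\max_{2\le k\le n}\big|\kappa_N^{(k)}(f_N)-N\bar\kappa^{(k)}(f_N)\big|\ge e^{cN}T_N,
\]
where $f_N$ is the test function for which $\langle H,f_N\rangle=H_i(T_N)$.
\end{theorem}
\noindent{\em Proof.} See Appendix~\ref{aD}. The times $T_N$ constructed there are exponential in $N$.

\subsubsection*{Exponential kernels}

The kernels $\gamma(t)=We^{-bt}$ of \cite{pt} correspond to $A=-bI$ and $B=I$. In this case, under (H), statement a) holds if $D(W-bI)+(W-bI)^\top D$ is negative definite for some positive diagonal matrix $D$. This is a classical condition for neural networks \cite{forti}.

To check it, let $r:=\nu+Wy_*$, $x:=W(y-y_*)$ and $h_i(x_i):=(r_i+x_i)^+-r_i$. Then $\dot x=-bx+Wh$ and $x_ih_i\ge h_i^2$, so the derivative of $\sum_iD_{ii}\int_0^{x_i}h_i$ is at most $-c|h|^2$. Adding a small multiple of $|x|^2$ gives a Lyapunov function comparable to $|x|^2$, with derivative at most $-c|x|^2$. Finally, $\frac d{dt}(y-y_*)=-b(y-y_*)+h$.

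\section{Examples}\label{s3}

All examples have exponential kernels.

\medskip\noindent\emph{The network of \cite{pt}.} Take $b=50$, $\nu_i=250$ and
\[
W=\begin{pmatrix}10&0&10&0\\0&10&10&-8\\10&10&0&-8\\10&10&10&-10\end{pmatrix}.
\]
The absolute row sums are at most $40<b$, so $J$ is Hurwitz and \eqref{rate} contracts the maximum norm. As long as $\bar\lambda\ge0$ we have $0\le\bar y_i\le250/(50-30)$, hence $\bar\lambda_i\ge125$. Therefore (H) and a) hold, and all statements of Theorem~\ref{t1} are true for this network.

\medskip\noindent\emph{Strong excitation balanced by inhibition.} Take $b=1$, $\nu=(1,1)$, and let both rows of $W$ equal $(w,-gw)$, with $w>0$ and $g\ge1$. The common input $x=1+w(y_1-gy_2)$ solves $\dot x=1-x-w(g-1)x^+$, so (H) and a) hold for every $w$. For $w>1$ the excitatory part of this network is supercritical.

\medskip\noindent\emph{A network for which the formulas fail.} Take $b=1$, $\nu=(1,1,1)$ and
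\[
W=-\begin{pmatrix}0&0&7\\5&2&0\\2&1&4\end{pmatrix}.
\]
The eigenvalues of $J$ are $-8$ and $(-1\pm\ii\sqrt3)/2$, and $\bar\lambda_i(t)=(1+7e^{-8t})/8$. Hence (H) holds. However, at $y^\dagger=(1,0,0)$ the inputs are $(1,-4,-1)$. Thus $y^\dagger$ is an equilibrium of \eqref{rate}, and all eigenvalues of its Jacobian equal $-1$. Theorem~\ref{t2} applies to this purely inhibitory network.

\medskip\noindent\emph{Size of the error.} Take $b=1$, $\nu=(1,2)$, and let $W_{21}=-1$ be the only nonzero weight. Then (H) and a) hold, and $H_1$ is a Poisson process. The error in the mean intensity of $H_2$ is $\E[(Y_1(t)-2N)^+]$, which is at least $e^{-CN}$ for $t\ge1$. The exponential order in c) therefore cannot be improved in general.

\section{Gram-Charlier expansions}\label{s4}

We consider membrane potentials $V(t):=\ell\cdot Y(t)$, where $\ell\in\R^d\setminus\{0\}$. This includes the potentials $\int_0^te^{-(t-s)/\tau}dH_i(s)$ of \cite{pt}. Indeed, if $1/\tau\ne b$, we append this variable to $Y$ and a zero column to $W$, which preserves controllability, (H) and a).

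Let $N\bar\kappa_k$, $k\ge1$, be the signed cumulants of $V(t)$, and let $\sigma^2:=N\bar\kappa_2$, which is positive for $t>0$. Define coefficients $\alpha_k$ by
\begin{equation}\label{F}
F(z):=\exp\Big(\sum_{k\ge3}\frac{N\bar\kappa_k}{k!\,\sigma^k}z^k\Big)=\sum_{k\ge0}\alpha_kz^k.
\end{equation}
The signed Gram-Charlier expansion of $Z:=(V(t)-N\bar\kappa_1)/\sigma$, truncated at degree $n$, is
\[
q_n(x):=\varphi(x)\sum_{k=0}^n\alpha_k\,\mathrm{He}_k(x),
\]
where $\varphi$ is the standard normal density and $\mathrm{He}_k:=(-1)^k\varphi^{(k)}/\varphi$.

\begin{theorem}\label{t3}
Assume {\rm(H)} and a), and fix $\ell\ne0$ and $t_0>0$. There are $C,c>0$ such that, for $N$ large, all $t\ge t_0$ and all $2\le n\le cN$,
\[
\big\|\mathrm{Law}(Z)-q_n(x)\,dx\big\|_{\rm TV}\le\Big(\frac{Cn}N\Big)^{(n+1)/6}+e^{-cN}.
\]
In particular, the error is exponentially small for $n=\lfloor c'N\rfloor$ with $c'>0$ small enough.
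\end{theorem}
\noindent{\em Proof.} See Appendix~\ref{aE}.

\medskip

For fixed $k$ we have $\alpha_k=O(N^{\lfloor k/3\rfloor-k/2})$. The third-order expansion of \cite{pt} retains $\alpha_3$, and the fourth-order one retains $\alpha_3,\alpha_4,\alpha_6$. Taking $n=8$ shows that the Gaussian, third-order and fourth-order approximations have total variation errors $O(N^{-1/2})$, $O(N^{-1})$ and $O(N^{-3/2})$, uniformly in $t\ge t_0$.

\section*{Conclusion}

For exponential-polynomial kernels and large baselines, under (H), the validity of the signed cumulant formulas at all orders and over all horizons is decided by the global dynamics of the rate equation. Positive predicted rates and linear stability are not sufficient. Under global exponential stability the formulas are exponentially accurate, as are the suitably truncated density expansions built from them. Our constants depend on the network and have not been evaluated, so the results do not certify a given numerical value of $N$.

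\appendix

\section{Linear flow and fluctuation estimates}\label{aA}

Fix $\beta>0$ such that $\|e^{tA}\|+\|e^{tJ}\|\le Ce^{-2\beta t}$. For $T\ge0$ and $u\in\C^d$, consider the backward equation
\begin{equation}\label{ric}
-\dot p=A^\top p+W^\top\phi,\qquad\phi:=e^\psi-1,\qquad\psi:=f+B^\top p,\qquad p(T)=u,
\end{equation}
and set $\Phi_T(f,u):=\int_0^T\nu\cdot\phi\,ds$.

\begin{lemma}\label{lric}
There are $\varepsilon_0,C>0$, independent of $T$, such that \eqref{ric} has a unique solution on $[0,T]$ whenever $|u|,\|f\|_\infty\le\varepsilon_0$. It depends holomorphically on $(f,u)$, and for two such data we have
\begin{align}
|p(s)-\tilde p(s)|&\le Ce^{-\beta(T-s)}|u-\tilde u|+C\int_s^Te^{-\beta(t-s)}|f-\tilde f|\,dt,\label{lip}\\
|\Phi_T(f,u)-\Phi_T(\tilde f,\tilde u)|&\le C|u-\tilde u|+C\int_0^T|f-\tilde f|\,dt.\label{lip2}
\end{align}
\end{lemma}
\begin{proof}
With $\omega(x):=e^x-1-x$, the equation reads
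\[
p(s)=e^{(T-s)J^\top}u+\int_s^Te^{(t-s)J^\top}W^\top\big(f+\omega(f+B^\top p)\big)\,dt.
\]
Since $\omega(0)=\omega'(0)=0$, for small data the right-hand side is a contraction of a small ball in the supremum norm, uniformly in $T$. The Picard iterates are holomorphic and converge uniformly. If the ball is small enough, $|p(s)-\tilde p(s)|$ is bounded by
\[
Q(s):=Ce^{-2\beta(T-s)}|u-\tilde u|+\int_s^Te^{-2\beta(t-s)}\big(C|f-\tilde f|+\beta|p-\tilde p|\big)\,dt.
\]
Then $-\dot Q\le-\beta Q+C|f-\tilde f|$, which gives \eqref{lip}. Integration in $s$ gives \eqref{lip2}.
\end{proof}

If $u=0$ and $f$ is supported in $[0,T]$, then $B^\top p=\Gamma\phi$, so that $\Phi_T(f,0)=\Phi(f)$. Take $f=z_1f_1+\cdots+z_nf_n$ in \eqref{phi} and differentiate once in each $z_l$ at zero. The Fa\`a di Bruno formula yields \eqref{rec1}--\eqref{rec2}, hence $\bar\kappa^{(n)}$ is the $n$-th derivative of $\Phi$ at $0$. By \eqref{lip2}, Cauchy's inequality on $\{|z_l|\le\varepsilon_0/n\}$ and the bound $n^n\le e^nn!$,
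\begin{equation}\label{kb}
|\bar\kappa^{(n)}(f_1,\ldots,f_n)|\le n!\,C^n\max_l\|f_l\|_*\qquad\text{if }\ \|f_l\|_\infty\le1.
\end{equation}
Moreover, $\bar\lambda=\nu+\gamma*\bar\lambda$ implies $\int\nu\cdot h=\int\bar\lambda\cdot(I-\Gamma)h$ for every test function $h$. Therefore
\begin{equation}\label{k12}
\bar\kappa^{(1)}(f)=\int_0^\infty\bar\lambda\cdot f\,dt,\qquad\bar\kappa^{(2)}(f)=\int_0^\infty\bar\lambda\cdot\big(\psi^{(1)}(f)\big)^2dt.
\end{equation}

Let $\PP_y$ be the law of the process started from $Y(0)=y\in\R^d$. We now fix a length $L>0$, on which constants may depend, and set
\[
\Lambda:=\sum_iH_i(L)+\int_0^L|X(t)|\,dt.
\]
The next lemma is an exponential form of the usual fluid approximation.

\begin{lemma}\label{lfl}
There are a path functional $\Xi\ge0$ and $\theta_0>0$ such that, under every $\PP_y$,
\begin{gather}
\sup_{t\le L}|Y(t)-NS_t(y/N)|+\Big|H(L)-N\int_0^L(\nu+WS_t(y/N))^+dt\Big|\le\Xi,\label{f1}\\
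\Lambda\le C(N+|y|)+\Xi,\qquad\E_y[e^{\theta\Xi}]\le Ce^{C\theta^2(N+|y|)},\quad0\le\theta\le\theta_0.\label{f2}
\end{gather}
Consequently, for any $R,a>0$ there are $\theta,c>0$ such that, for $N$ large,
\begin{equation}\label{f3}
\E_y[e^{\theta\Xi};\,\Xi>aN]\le e^{-cN},\qquad|y|\le RN.
\end{equation}
\end{lemma}
\begin{proof}
Let $\widetilde H(t):=H(t)-\int_0^tX^+ds$ and $M:=\max_i\sup_{t\le L}|\widetilde H_i(t)|$. We have
\[
dY=\big(AY+B(N\nu+WY)^+\big)dt+B\,d\widetilde H,
\]
so Gronwall's lemma gives the pathwise bounds with $\Xi:=CM$. Let $\mathcal S$ be the supremum on $[0,L]$ of the $2m$ non-negative supermartingales
\[
\exp\Big(\pm\theta\widetilde H_i(t)-(e^{\pm\theta}-1\mp\theta)\int_0^tX_i^+ds\Big).
\]
Then $\PP_y(\mathcal S>x)\le2m/x$, hence $\E_y[\mathcal S^{1/2}]\le C$. For $\theta\le1$ we have
\[
\theta M\le\log\mathcal S+C\theta^2(N+|y|+M).
\]
For small $\theta$ the last term can be absorbed, which yields $e^{\theta M/4}\le\mathcal S^{1/2}e^{C\theta^2(N+|y|)}$ and proves \eqref{f2}. The left-hand side of \eqref{f3} is at most $e^{-\theta aN}\E_y[e^{2\theta\Xi}]$, and it suffices to take $\theta$ small.
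\end{proof}

By (H) there is $\rho>0$ such that $|y-\bar y(t)|\le\rho$ implies
\begin{equation}\label{loc}
S_sy=\bar y(t+s)+e^{sJ}(y-\bar y(t)),\qquad\min_i(\nu+WS_sy)_i\ge\lambda_0/2,\qquad s\ge0.
\end{equation}
Set $G(t):=\{y:|y-N\bar y(t)|\le\rho N\}$, and fix $a\in(0,\rho/2]$ with $\|W\|a\le\lambda_0/4$. By \eqref{f1}, under $\PP_y$ with $y\in G(t)$,
\begin{equation}\label{pos}
\Xi\le aN\quad\Longrightarrow\quad\min_iX_i\ge\lambda_0N/4\ \text{ on }[0,L].
\end{equation}

\begin{lemma}\label{lid}
Let $p$ solve \eqref{ric} with $T=L$ and $|u|,\|f\|_\infty\le\varepsilon$, where $\varepsilon$ is small enough. For $t\ge0$ and $y\in G(t)$,
\[
\Big|e^{-p(0)\cdot y-N\Phi_L(f,u)}\,\E_y\Big[e^{\int_0^Lf\cdot dH+u\cdot Y(L)}\Big]-1\Big|\le2\,\E_y[e^{C\varepsilon\Lambda};\,\Xi>aN].
\]
\end{lemma}
\begin{proof}
Let $\mathcal E_s:=\exp(\int_0^s\psi\cdot dH-\int_0^s\phi\cdot X^+)$ and $X^-:=X^+-X$. By \eqref{ric} we have $d(p\cdot Y)=B^\top p\cdot dH-\phi\cdot WY\,ds$, which gives the identity
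\[
e^{\int_0^Lf\cdot dH+u\cdot Y(L)}=e^{p(0)\cdot y+N\Phi_L(f,u)}\;\mathcal E_L\;e^{\int_0^L\phi\cdot X^-ds}.
\]
Both $\sup_s|\mathcal E_s|$ and the modulus of the product of the last two factors are at most $e^{C\varepsilon\Lambda}$, which is integrable by \eqref{f2}. The local martingale $\mathcal E$ therefore has mean one. By \eqref{pos}, the last factor equals one on $\{\Xi\le aN\}$.
\end{proof}

With $y=u=0$, this lemma and \eqref{f3} already give exponential accuracy on any fixed interval, under (H) alone.

\section{Smoothing by conditionally independent spikes}\label{aB}

Let $\chi:\R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $K_\varepsilon$ be the even Schwartz function on $\R^d$ with Fourier transform $\chi(|\xi|/\varepsilon)$. Its $L^1$ norm does not depend on $\varepsilon$.

\begin{lemma}\label{lsm}
For all $L,\varepsilon>0$ there are $\delta_1,c>0$ such that, for $N$ large, $t\ge0$, $y\in G(t)$, $\|f\|_\infty\le\delta_1$ and every bounded Borel function $g$ on $\R^d$,
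\[
\Big|\E_y\Big[e^{\int_0^Lf\cdot dH}(g-g*K_\varepsilon)(Y(L))\Big]\Big|\le e^{-cN}\|g\|_\infty.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a construction of the process.} Let
\[
D:=\max\big(1,\sup_{i,j,s}|\gamma_{ij}(s)|\big),\qquad n:=\lfloor\lambda_0N/(16mD)\rfloor.
\]
For $j\le m$ and $l\le n$, take a standard exponential time $\tau_{jl}$ and a unit-rate Poisson measure $Q_{jl}$ on $[0,L]\times\{1,\ldots,m\}\times[0,2D]$. Take also a unit-rate Poisson measure $Q$ on $[0,L]\times\{1,\ldots,m\}\times\R_+$. All these objects are independent. Spikes are generated by three rules.
\begin{enumerate}
\item[(i)] Neuron $j$ fires at each time $\tau_{jl}$.
\item[(ii)] Neuron $i$ fires at time $s$ if some $Q_{jl}$ has an atom $(s,i,v)$ with
\[
v\le D+\gamma_{ij}(s-\tau_{jl})\one_{\{\tau_{jl}<s\}}-\one_{\{i=j,\ s\le\tau_{jl}\}}.
\]
This threshold lies in $[0,2D]$.
\item[(iii)] Neuron $i$ fires at time $s$ if $Q$ has an atom $(s,i,v)$ with
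\[
v\le X_i'(s):=N\nu_i+(We^{sA}y)_i+\sum_j\int_{(0,s)}\gamma_{ij}(s-s')\,dH_j'(s')-mnD,
\]
where $H'$ counts only the spikes generated by (ii) and (iii).
\end{enumerate}
Let $X$ be the input computed from all spikes. Then $X_i-2mnD\le X_i'\le X_i$, and the three rates add up to $X_i+(X_i')^-$.

Let $\zeta:=\inf\{s:\min_iX_i'(s)<0\}$. On $[0,\zeta]$ the total rate is $X_i=X_i^+$. We define $H$ by (i)--(iii) on $[0,\zeta]$, and by thinning $Q$ at the level $X^+$ afterwards. Then $H$ has intensity $X^+$, which is a predictable functional of its own past, so its law is $\PP_y$ \cite{jacod}. If $\zeta<L$, then $X_i(\zeta+)\le2mnD\le\lambda_0N/8$ for some $i$. By \eqref{pos} and \eqref{f3}, this has probability at most $e^{-cN}$.

\emph{Step 2: free spikes.} Call $(j,l)$ \emph{free} if $Q_{jl}$ has no atom and $\tau_{jl}\le L$. For each $j$, the number of free pairs is binomial with parameters $n$ and $q:=e^{-2mDL}(1-e^{-L})$. Let $k:=\lceil qn/2\rceil$, and let $E$ be the event that $\zeta\ge L$ and that every $j$ has at least $k$ free pairs. Then $k\ge cN$ and $\PP(E^c)\le e^{-cN}$.

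Select the first $k$ free pairs of each type, when they exist. Let $\mathcal G$ be generated by all the Poisson measures, the set of free pairs, and the times $\tau_{jl}$ of the unselected pairs. The process $H'$ defined by (ii)--(iii) does not use $\tau_{jl}$ when $Q_{jl}$ is empty. Hence $H'$, $\zeta$ and $E$ are $\mathcal G$-measurable. Given $\mathcal G$, the selected times are independent, with density $\varpi(s):=e^{-s}/(1-e^{-L})$ on $[0,L]$.

Let $B_j$ be the $j$-th column of $B$. Let $\mu_{f,j}$ be the image of the complex measure $e^{f_j(s)}\varpi(s)ds$ under $s\mapsto e^{(L-s)A}B_j$, and let $\mu_f:=\mu_{f,1}*\cdots*\mu_{f,m}$. On $E$, the vector $Y(L)$ is the sum of a $\mathcal G$-measurable vector and the contributions of the selected spikes. Conditioning on $\mathcal G$ shows that, for $\|g\|_\infty\le1$, the expectation in the lemma is bounded in modulus by
\begin{equation}\label{sm}
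\big\|\mu_f^{*k}-\mu_f^{*k}*K_\varepsilon\big\|_{\rm TV}\,\E_y[e^{\delta_1\Lambda}]+C\,\E[e^{\delta_1\Lambda};E^c].
\end{equation}

\emph{Step 3: convolution powers.} Let $\mu_0$ be the probability measure obtained for $f=0$. By controllability and the invertibility of $A$, the vectors $Ae^{sA}B_j$, $0<s<L$, $j\le m$, span $\R^d$. The real-analytic map
\[
(s_{jl})_{j\le m,\,l\le d}\longmapsto\sum_{j,l}e^{(L-s_{jl})A}B_j
\]
thus has rank $d$ at some point, and hence almost everywhere. So $\mu_0^{*d}$ has a density. Its Fourier transform has modulus less than one away from the origin, and vanishes at infinity. Therefore $h:=\mu_0^{*d}-\mu_0^{*d}*K_{\varepsilon/2}$ belongs to $L^1(\R^d)$ and satisfies $\|\hat h\|_\infty<1$.

The spectral radius formula in $L^1(\R^d)$ states that $\|h^{*i}\|_1^{1/i}\to\|\hat h\|_\infty$, see \cite{rudin}. Comparing Fourier transforms, we find
\[
\mu_0^{*di}-\mu_0^{*di}*K_\varepsilon=h^{*i}-h^{*i}*K_\varepsilon.
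\]
Hence there is $\varrho<1$ such that $\|\mu_0^{*i}-\mu_0^{*i}*K_\varepsilon\|_{\rm TV}\le C\varrho^i$ for all $i\ge0$. Since $\|\mu_f-\mu_0\|_{\rm TV}\le C\delta_1$, the binomial formula gives
\[
\big\|\mu_f^{*k}-\mu_f^{*k}*K_\varepsilon\big\|_{\rm TV}\le C(\varrho+C\delta_1)^k.
\]
By \eqref{f2}, $\E_y[e^{2\delta_1\Lambda}]\le Ce^{C\delta_1N}$. Applying the Cauchy-Schwarz inequality to the second term of \eqref{sm}, we see that both terms are exponentially small if $\delta_1$ is small enough.
\end{proof}

\section{Proofs of the cumulant estimates}\label{aC}

We prove a) $\Rightarrow$ b) $\Rightarrow$ c) $\Rightarrow$ d) in Theorem~\ref{t1}. Assume a). The parameters $L,\eta,\varepsilon,\delta$ are chosen in this order, and then $N$ is taken large. In this appendix, constants denoted by $C$ do not depend on $\eta,\varepsilon,\delta$ or on the block index $k$.

Choose an integer $L$ so large that $Ce^{-\beta L}\le1/16$ in \eqref{lip}, and
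\begin{equation}\label{con}
|S_Ly-\bar y(t+L)|\le\tfrac14|y-\bar y(t)|,\qquad y\in\R^d,\ t\ge0.
\end{equation}
For $|y-\bar y(t)|\le\rho$ this is possible by \eqref{loc}. For other $y$, statement a) bounds the left-hand side by
\[
Ce^{-cL}\big(|y-y_*|+|\bar y(t)-y_*|\big)\le C'e^{-cL}|y-\bar y(t)|.
\]
Set $G_k:=G(kL)$, $z_k(y):=|y-N\bar y(kL)|$, and
\[
w_k:=\one_{G_k}+e^{\eta z_k}\one_{G_k^c}.
\]
By \eqref{con} and \eqref{f1}, $z_{k+1}(Y(L))\le z_k(y)/4+\Xi$ under $\PP_y$. In particular, $Y(L)\in G_{k+1}$ if $y\in G_k$ and $\Xi\le aN$.

We claim that for small $\eta>0$ there is $c_1\in(0,\eta\rho/2]$ such that, for $N$ large,
\begin{align}
\E_y\big[e^{\eta^2\Lambda}w_{k+1}(Y(L));\,\Xi>aN\big]&\le e^{-c_1N},&&y\in G_k,\label{r1}\\
\E_y\big[e^{\eta^2\Lambda}w_{k+1}(Y(L))\big]&\le e^{-c_1N}w_k(y),&&y\notin G_k.\label{r2}
\end{align}
In the first case, $\Lambda+z_{k+1}(Y(L))\le C\Xi$ on $\{\Xi>aN\}$, so \eqref{f3} applies. In the second case, $z:=z_k(y)>\rho N$ and $N+|y|\le Cz$. By \eqref{f2}, the expectation is then at most $Ce^{\eta z/4+C\eta^2z}\le Ce^{\eta z/2}$. This proves the claim, and we fix $\eta$ and $c_1$.

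Let $\|f\|_\infty\le\delta\le\varepsilon$, write $\ee_u(y):=e^{u\cdot y}$, and define
\[
\mathcal L_kg(y):=\E_y\Big[e^{\int_0^Lf(kL+s)\cdot dH(s)}g(Y(L))\Big].
\]
For $|u|\le\varepsilon$, solve \eqref{ric} with $T=(k+1)L$, and set
\[
U_k(u):=p(kL),\qquad b_k(u):=\int_{kL}^{(k+1)L}\nu\cdot\phi\,ds.
\]
Let also $\Psi_k(u):=\Phi_{kL}(f,u)$. By Lemma~\ref{lric}, if $\delta/\varepsilon$ is small enough,
\begin{equation}\label{flow}
\begin{gathered}
|U_k(u)|\le\varepsilon/8,\qquad\Psi_{k+1}(u)=\Psi_k(U_k(u))+b_k(u),\\
|\Psi_{k+1}(u)-\Psi_k(0)|\le C(|u|+\delta).
\end{gathered}
\end{equation}

\begin{lemma}\label{lbl}
For every sufficiently small $\varepsilon$ there is $c_2=c_2(\varepsilon)>0$ such that the following hold for all sufficiently small $\delta$ and for $N$ large.
\begin{enumerate}
\item[1)] For $|u|\le\varepsilon$ we have $|\mathcal L_k\ee_u-e^{Nb_k(u)}\ee_{U_k(u)}|\le e^{(C\varepsilon-c_1)N}w_k$.
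\item[2)] Every Borel function $g$ with $|g|\le w_{k+1}$ can be written as
\[
g=\int_{|\xi|\le\varepsilon}\ee_{\ii\xi}\,h(\xi)\,d\xi+g',\qquad\int|h|\le CN^d,\qquad|\mathcal L_kg'|\le e^{-c_2N}w_k.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\varepsilon\le\eta/2$ so small that $\varepsilon\le\eta^2$ and $C\varepsilon\le\eta^2$ in Lemma~\ref{lid}.

1) On $G_k$ we have $|e^{Nb_k(u)}\ee_{U_k(u)}|\le e^{C\varepsilon N}$, and the bound follows from Lemma~\ref{lid} and \eqref{r1}. Outside $G_k$ we bound the two terms separately. For the first we use $|\ee_u|\le e^{C\varepsilon N}w_{k+1}$ and \eqref{r2}. The second is at most $e^{C\varepsilon N+\varepsilon z_k}\le e^{C\varepsilon N-\eta\rho N/2}w_k$.

2) Let $g_0:=g\one_{G_{k+1}}$, so that $\|g_0\|_\infty\le1$ and $\|g_0\|_1\le CN^d$. By Fourier inversion, $g_0*K_\varepsilon$ is an integral of the required form. The remainder is
\[
g'=g\one_{G_{k+1}^c}+(g_0-g_0*K_\varepsilon).
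\]
For starting points in $G_k$, its two terms are controlled by \eqref{r1} and Lemma~\ref{lsm} respectively. For other starting points, we use $|g'|\le Cw_{k+1}$ and \eqref{r2}.
\end{proof}

\begin{proof}[Proof of a) $\Rightarrow$ b)]
Define the linear functionals
\[
\mathcal P_k(g):=\E\Big[e^{\int_0^{kL}f\cdot dH}g(Y(kL))\Big].
\]
By \eqref{r1}, \eqref{r2}, \eqref{f2} and induction, the variable $e^{\delta\sum_iH_i(kL)}w_k(Y(kL))$ is integrable. Thus $\mathcal P_k(g)$ is defined and holomorphic in $f$ when $|g|\le w_k$. The Markov property gives $\mathcal P_{k+1}(g)=\mathcal P_k(\mathcal L_kg)$. Set
\[
R_k(u):=e^{-N\Psi_k(u)}\mathcal P_k(\ee_u),\qquad M_k:=|e^{-N\Psi_k(0)}|\sup_{|g|\le w_k}|\mathcal P_k(g)|.
\]
The function $R_k$ is holomorphic in $u$. By Lemma~\ref{lbl} and \eqref{flow}, for $|u|\le\varepsilon$,
\begin{align*}
|R_{k+1}(u)-R_k(U_k(u))|&\le e^{(C\varepsilon-c_1)N}M_k,\\
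M_{k+1}&\le CN^de^{C\varepsilon N}\sup_{|u|\le\varepsilon}|R_{k+1}(u)|+e^{(C\delta-c_2)N}M_k.
\end{align*}
We now fix $\varepsilon$ with $C\varepsilon\le c_1/8$, and then $\delta$ with $C\delta\le c_2(\varepsilon)/2$, subject to the earlier smallness requirements. With $s:=e^{-c_1N/8}$ and $N$ large, we obtain
\begin{equation}\label{it}
|R_{k+1}(u)-R_k(U_k(u))|\le s^7M_k,\qquad M_{k+1}\le s^{-2}\sup_{|u|\le\varepsilon}|R_{k+1}(u)|+\tfrac14M_k.
\end{equation}
We show by induction that
\begin{equation}\label{ind}
R_k(0)\ne0,\qquad\sup_{|u|\le\varepsilon}|R_k(u)-R_k(0)|\le s^3|R_k(0)|,\qquad M_k\le4s^{-2}|R_k(0)|.
\end{equation}
This holds for $k=0$, as $R_0\equiv1$ and $M_0=1$. Suppose it holds for $k$. Since $|U_k(u)|\le\varepsilon/8$, the Schwarz lemma gives $|R_k(U_k(u))-R_k(0)|\le s^3|R_k(0)|/8$. By \eqref{it},
\begin{equation}\label{step}
|R_{k+1}(u)-R_k(0)|\le\big(\tfrac18s^3+4s^5\big)|R_k(0)|\le\tfrac14s^3|R_k(0)|,\qquad|u|\le\varepsilon.
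\end{equation}
In particular $|R_{k+1}(0)|\ge\frac34|R_k(0)|$, and $|R_{k+1}(u)-R_{k+1}(0)|\le\frac12s^3|R_k(0)|$. The second inequality in \eqref{it} gives $M_{k+1}\le3s^{-2}|R_k(0)|$. These three bounds imply \eqref{ind} for $k+1$.

By \eqref{step}, the principal logarithm $\Delta_k(f):=\log(R_{k+1}(0)/R_k(0))$ is holomorphic in $f$ and bounded by $s^3$. Now
\[
R_k(0)=\E\big[\exp\big(\langle H,f\one_{[0,kL]}\rangle-N\Phi(f\one_{[0,kL]})\big)\big],
\]
so $\Delta_k(f)=0$ whenever $f$ vanishes on $(kL,(k+1)L]$. Multiply $f$ by a complex scalar on this block only, and apply the Schwarz lemma in that scalar. This gives
\[
|\Delta_k(f)|\le\frac{s^3}\delta\sup_{(kL,(k+1)L]}|f|.
\]
The finite sum $\mathcal R_N(f):=\sum_k\Delta_k(f)$ has the properties stated in b).
\end{proof}

\begin{proof}[Proof of b) $\Rightarrow$ c) $\Rightarrow$ d)]
The difference in c) is the mixed derivative at zero of $\mathcal R_N(z_1f_1+\cdots+z_nf_n)$. Cauchy's inequality on $\{|z_l|\le\delta/(2n)\}$ gives c). Statement d) follows from c) and \eqref{kb}.
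\end{proof}

\section{Necessity of global stability}\label{aD}

The argument is of Freidlin-Wentzell type \cite{fw}. A silenced neuron cannot fire, so we need to construct paths which the network is able to follow. For a continuous function $v:[0,T]\to\R_+^m$, set
\[
y^v(t):=\int_0^te^{(t-s)A}Bv(s)\,ds,\qquad x^v:=\nu+Wy^v,\qquad I_T(v):=\sum_i\int_0^T\big((x_i^v)^+-v_i\big)dt.
\]
We call $v$ \emph{admissible} if there is $\epsilon>0$ such that $x_i^v(t)\ge v_i(t)+\epsilon$ whenever $v_i(t)>0$.

\begin{lemma}\label{llow}
Let $v$ be admissible, let $f$ be a real test function supported in $[0,T]$, and let $\epsilon'>0$. For $N$ large, depending on these data, the event
\[
\sup_{t\le T}\Big(\Big|\frac{H(t)}N-\int_0^tv\Big|+\Big|\frac{Y(t)}N-y^v(t)\Big|\Big)+\Big|\frac{\langle H,f\rangle}N-\int_0^Tf\cdot v\Big|\le\epsilon'
\]
has probability at least $e^{-N(I_T(v)+\epsilon')}$.
\end{lemma}
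\begin{proof}
Construct $H$ by thinning Poisson measures \cite{bremaud}. Let $H^0$ be the Poisson process of the atoms below the graphs of $Nv_i$, and let $X^0$ be the input \eqref{model} computed from $H^0$. By the law of large numbers, with probability tending to one, $H^0$ satisfies the displayed bound with any prescribed $\epsilon''\in(0,\epsilon')$ in place of $\epsilon'$. For small $\epsilon''$, admissibility then gives $(X_i^0)^+\ge Nv_i$. Given such an $H^0$, the probability that no atom lies between these two graphs is
\[
\exp\Big(-\sum_i\int_0^T\big((X_i^0)^+-Nv_i\big)dt\Big)\ge e^{-N(I_T(v)+CT\epsilon'')}.
\]
On this event $H^0$ solves the thinning equation, hence $H=H^0$ on $[0,T]$.
\end{proof}

Admissible functions are obtained by rescaling deterministic solutions. Let $\iota\in\{0,1\}$, let $y$ solve
\begin{equation}\label{io}
\dot y=Ay+B(\iota\nu+Wy)^+,
\end{equation}
and let $\theta\ge0$ be of class $C^1$, with $\theta(0)=0$ and $\iota\theta<1$. For $v:=\theta\,(\iota\nu+Wy)^+$ we have
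\begin{gather*}
y^v=\theta y+h,\qquad h(t):=-\int_0^te^{(t-s)A}\dot\theta(s)y(s)\,ds,\\
x^v=\theta\,(\iota\nu+Wy)+(1-\iota\theta)\nu+Wh.
\end{gather*}
Since $\nu_i\ge\lambda_0$, it follows that
\begin{equation}\label{adm}
|Wh|\le\frac{\lambda_0}2(1-\iota\theta)\quad\Longrightarrow\quad v\text{ is admissible and }\ I_T(v)\le C\int_0^T(1-\iota\theta)\,dt.
\end{equation}

\begin{proof}[Proof of d) $\Rightarrow$ a)]
Let $f$ be real and supported in $[0,T]$, with $T\ge1$ and $\|f\|_\infty\le1$. By d), the cumulant series of $\langle H,f\rangle$ converges in a fixed disc, and hence so does its moment series. Therefore
\[
\log\E[e^{\vartheta\langle H,f\rangle}]\le\vartheta\,\E[\langle H,f\rangle]+C\vartheta^2NT,\qquad0<\vartheta\le\vartheta_0,
\]
with $\vartheta_0$ and $C$ independent of $T$. Lemma~\ref{lfl} with $L=T$ shows that $\E[\langle H,f\rangle]/N\to\int f\cdot\bar\lambda$ as $N\to\infty$.

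Given an admissible $v$, take $f=(v-\bar\lambda)/|v-\bar\lambda|$ on $[0,T]$, with $0/0:=0$. Bound the expectation from below by Lemma~\ref{llow}, and let $N\to\infty$. Since $\bar y=y^{\bar\lambda}$, Young's inequality yields
\begin{equation}\label{key}
c\,\vartheta\int_0^T|y^v-\bar y|\,dt\le\vartheta\int_0^T|v-\bar\lambda|\,dt\le I_T(v)+C\vartheta^2T.
\end{equation}

\emph{Step 1: every bounded solution of \eqref{rate} converges to $y_*$.} Otherwise, by local stability, some bounded solution $y$ stays away from $y_*$. Take $\iota=1$ and $\theta(t)=1-e^{-\alpha t}$ with $0<\alpha\le\beta$. Then $|h(t)|\le C\alpha e^{-\alpha t}\sup|y|$. For small $\alpha$, \eqref{adm} applies, and $I_T(v)$ is bounded uniformly in $T$. Moreover $y^v-y\to0$ and $\bar y\to y_*$. Dividing \eqref{key} by $T$ and letting $T\to\infty$ gives $c'\vartheta\le C\vartheta^2$ with $c'>0$, which is false for small $\vartheta$.

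\emph{Step 2: the flow $S^0$ of \eqref{io} with $\iota=0$ is exponentially stable.} Suppose that it has a solution with $|y(0)|=1$ and $|y(t)|\ge1/2$ for all $t\ge0$. Let
\[
\Theta(t):=\int_0^t\frac{ds}{|y(s)|}\le2t,\qquad\theta:=\alpha\Theta.
\]
Then $|h|\le C\alpha$. For small $\alpha$, \eqref{adm} applies and $I_T(v)\le CT$. Since $\theta|y|=\alpha\Theta/\dot\Theta$, inequality \eqref{key} gives $\int_1^T\Theta/\dot\Theta=O(T)$. This contradicts the Cauchy-Schwarz inequality
\[
(T-1)^2\le\int_1^T\frac\Theta{\dot\Theta}\ \int_1^T\frac{\dot\Theta}\Theta\le\log\frac{2T}{\Theta(1)}\ \int_1^T\frac\Theta{\dot\Theta}.
\]
Thus every solution started on the unit sphere enters $\{|y|<1/2\}$. By compactness this happens within a bounded time, and positive homogeneity gives $|S_t^0y|\le Ce^{-ct}|y|$.

\emph{Step 3: global exponential stability.} For fixed $t$, Gronwall's lemma bounds $|S_ty-S_t^0y|$ uniformly in $y$. By Step 2, $|S_{t_1}y|\le|y|/2+C$ for some $t_1>0$. Iteration gives
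\[
|S_ty-y_*|\le Ce^{-ct}|y-y_*|+C'.
\]
All solutions are therefore bounded, and they converge to $y_*$ by Step 1. By local exponential stability and compactness, the estimate in a) holds on the ball $|y-y_*|\le4C'$. Combining this with the last display, we find $t_2>0$ such that $|S_{t_2}y-y_*|\le|y-y_*|/2$ for all $y\in\R^d$. This implies a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
For $y^\circ\in\{y_*,y^\dagger\}$, let $r^\circ:=(\nu+Wy^\circ)^+$. Since $y^\circ=-A^{-1}Br^\circ$, the two rate vectors differ in some coordinate $i$, say by $\Delta>0$. Choose $L$ and $\rho'>0$ so that, for both equilibria, $|y-y^\circ|\le\rho'$ implies
\[
|S_Ly-y^\circ|\le\rho'/2,\qquad\sup_{t\le L}|(\nu+WS_ty)^+-r^\circ|\le\Delta/8.
\]
By Lemma~\ref{lfl} there is $c_0>0$ with the following property. If $|Y(0)/N-y^\circ|\le\rho'$, then with probability at least $1-e^{-2c_0N}$,
\[
|Y(L)/N-y^\circ|\le\rho'\qquad\text{and}\qquad|H_i(L)-NLr_i^\circ|\le NL\Delta/4.
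\]

Apply Lemma~\ref{llow} to the admissible function $v$ of Step 1 above, with $y\equiv y^\circ$. We obtain constants $t_1$ and $I$ such that, for either equilibrium, with probability at least $e^{-IN}$ we have $|Y(t_1)/N-y^\circ|\le\rho'$ and $H_i(t_1)\le CN$.

Let $T_N:=t_1+L\lfloor e^{c_0N}\rfloor$. By the Markov property, each of the two events
\[
|H_i(T_N)/(NT_N)-r_i^\circ|\le\Delta/3
\]
has probability at least $e^{-IN}/2$. On one of them, $H_i(T_N)$ differs from its mean by at least $NT_N\Delta/6$. Fix an even integer $n\ge4I/c_0$. For $N$ large, the $n$-th central moment of $H_i(T_N)$ is then at least $T_N^ne^{-IN}$, which tends to infinity.

Let $\mathcal K:=\max_{2\le k\le n}|\kappa_N^{(k)}(f_N)|$. The moment-cumulant formula bounds the same moment by $C_n\max(1,\mathcal K)^{n/2}$. Hence
\[
\mathcal K\ge c_nT_N^2e^{-2IN/n}\ge c_n'T_Ne^{c_0N/2}.
\]
By \eqref{kb}, the signed cumulants of order at most $n$ are $O(NT_N)$, which concludes the proof.
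\end{proof}

\section{Proof of the Gram-Charlier bound}\label{aE}

\begin{proof}[Proof of Theorem~\ref{t3}]
We may assume $|\ell|=1$. All estimates below are uniform in $t\ge t_0$. We have $V(t)=\langle H,f\rangle$ with $f(s)=B^\top e^{(t-s)A^\top}\ell\,\one_{[0,t]}(s)$, and $\|f\|_*\le C$. By controllability, $\|f\|_{L^2}\ge c$. Since $I-\Gamma$ is bounded on $L^2$, relations \eqref{k12} and \eqref{kb} give $cN\le\sigma^2\le CN$.

\emph{Step 1: the coefficients.} By \eqref{kb} and \eqref{F}, $|F(z)|\le\exp(C_1|z|^3/\sqrt N)$ for $|z|\le c\sqrt N$. Cauchy's inequality on the circle of radius $r_k:=(k\sqrt N)^{1/3}$ yields
\begin{equation}\label{al}
|\alpha_k|\,k^{k/2}\le(C_2k/N)^{k/6},\qquad1\le k\le n_1:=\lfloor c_0N\rfloor.
\end{equation}
Here $C_2:=e^{6C_1}$, and $c_0$ is so small that $r_{n_1}\le c\sqrt N$ and $C_2c_0\le e^{-2}$. In this range, the right-hand side of \eqref{al} decreases by a factor at least $e^{1/6}$ at each step. As $\|\varphi\,\mathrm{He}_k\|_1\le\sqrt{k!}\le k^{k/2}$, we get
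\[
\|q_{n_1}-q_n\|_1\le(Cn/N)^{(n+1)/6},\qquad2\le n\le n_1.
\]
It remains to show that $q_{n_1}$ is exponentially close to the law of $Z$.

\emph{Step 2: smoothing.} Fix $\varepsilon>0$, independent of $N$ and $t$, such that $\varepsilon\|f\|_\infty\le\delta$ and $\varepsilon\sigma\le e^{-C_1-1}r_{n_1}$ for $N$ large. Statement b), together with \eqref{kb} and \eqref{k12}, gives for small real $\vartheta$
\[
\log\E\big[e^{\vartheta(Y_j(s)-N\bar y_j(s))}\big]\le CN\vartheta^2+1,\qquad s\ge0,\ j\le d.
\]
Hence $\PP(Y(s)\notin G(s))\le e^{-cN}$, uniformly in $s$. Condition on $Y(t-t_0)$, and apply Lemma~\ref{lsm} with $L=t_0$ and the zero test function. The law of $Y(t)$ is then within $e^{-cN}$, in total variation, of its convolution with $K_\varepsilon$. After projection and standardization, the law of $Z$ is within $e^{-cN}$ of the signed density $\tilde q$ whose Fourier transform is
\[
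\chi\big(|\xi|/(\varepsilon\sigma)\big)\,\E[e^{\ii\xi Z}].
\]

\emph{Step 3: Fourier transforms.} The transform of $q_{n_1}$ is $e^{-\xi^2/2}\sum_{k\le n_1}\alpha_k(\ii\xi)^k$. For $|\xi|\le\varepsilon\sigma$, statement b) and the bound $|\E[e^{\ii\xi Z}]|\le1$ give
\[
\big|\E[e^{\ii\xi Z}]-e^{-\xi^2/2}F(\ii\xi)\big|\le Ce^{-cN}.
\]
For the same $\xi$, Cauchy's inequality at radius $r_{n_1}$ gives
\[
\sum_{k>n_1}|\alpha_k||\xi|^k\le e^{C_1n_1}\sum_{k>n_1}e^{-(C_1+1)k}\le e^{-n_1}.
\]
For $|\xi|\ge\varepsilon\sigma/2$, we use \eqref{al} and $|\xi|^ke^{-\xi^2/4}\le k^{k/2}$ to bound the transform of $q_{n_1}$ by $(n_1+1)e^{-\xi^2/4}$. Fourier inversion now yields $\|\tilde q-q_{n_1}\|_\infty\le e^{-c'N}$ for some $c'>0$.

Finally, $\E[Z^2]\le C$ by c), so that $\int x^2|\tilde q|\,dx\le C$. By \eqref{al} and the Cauchy-Schwarz inequality, $\int x^2|q_{n_1}|\,dx\le\sqrt3\,(n_1+1)$. Splitting the integral at $|x|=e^{c'N/2}$, we conclude that
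\[
\|\tilde q-q_{n_1}\|_1\le2e^{-c'N/2}+CNe^{-c'N}.\qedhere
\]
\end{proof}

\end{document}
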